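# How Large Is the Risk of SGD with Normalization and Weight Decay? A Sharp Answer for the Noisy Rayleigh Quotient

Claude

*Autonomous unpublished manuscript*

## Abstract

The Noisy Rayleigh Quotient (NRQ) is a diffusion model of a normalized weight trained by SGD with Weight Decay (WD). The known bounds on its risk differ by a spectral condition number, and the upper bound contains a tail probability of the process under study. We remove both defects by computing the risk. It equals an explicit noise floor plus an explicit Gaussian integral, with a relative error that vanishes with the noise level. The estimate is uniform over time, dimension, spectrum and starting point, including saddle points, and it does not require the weight norm to be in equilibrium. If the initial angular update (AU) is at most twice its equilibrium value, we obtain an explicit expression accurate up to universal constants at every noise level. As applications, we show that a start near a saddle halves the convergence rate of the risk, and we determine the depth of the "escape" behavior caused by an increasing AU.

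## 1 Introduction

Normalization makes a loss invariant to the scale of a weight. Under SGD with WD, the direction of such a weight moves on a sphere while its norm sets the step size. This mechanism is known as Spherical Motion Dynamics (SMD) (Li et al., 2020; Wan et al., 2021).

The paper *How Normalization and Weight Decay Can Affect SGD? Insights from a Simple Normalized Model*, cited below as [NRQ], introduced a model for studying the effect of SMD on optimization. Let $f_t$ be the squared overlap with the optimal direction. Theorem 1 of [NRQ] bounds the risk $1-\mathbb Ef_t$ from below using the largest eigenvalue gap $a_p-a_1$, and from above using the smallest gap $a_2-a_1$. The resulting floors differ by at least the ratio of these gaps. The upper bound also involves $\mathbb P(f_t<\xi)$, which is estimated there only for a spectrum with two values.

Related analyses give weak limits in fixed dimension (Li et al., 2017), mixing times for spiked matrices (Gheissari et al., 2026), or additive estimates of the overlap (Chen et al., 2026). Appendix A reviews them. We know of no earlier estimate of the risk with a relative error that is uniform over times, spectra and starting points.

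The difficulty is that a small risk need not come from typical trajectories. It can be dominated by the few trajectories that remain near the equator $\{f=0\}$. An ordinary Gaussian coupling is too coarse to count them. Our contributions are as follows.

- We compute the risk with a uniformly small relative error at low noise. We assume no tail bound, eigengap or warm start.
- We give matching upper and lower bounds at every noise level when the initial AU is at most twice its equilibrium value. For all other initial values, we give unconditional bounds that match after a burn-in.
- We derive sharp risk curves for warm, equatorial and random starts, and the depth of the escape behavior up to universal constants.

## 2 Noisy Rayleigh Quotient

### 2.1 Problem set up

The objective is $\mathcal L(X)=X^TAX/(2X^TX)$ on $\mathbb R^p\setminus\{0\}$, with $p\ge2$. As in [NRQ], we take $A=\operatorname{diag}(a_1,\dots,a_p)$ with $a_1\le\dots\le a_p$, and isotropic gradient noise of variance $\sigma^2>0$. We allow $a_1=a_2$. The learning rate is $\eta>0$ and the WD factor is $\lambda>0$. Write
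$$\delta_i=a_i-a_1,\qquad \delta=\delta_2,\qquad D=\operatorname{diag}(\delta_1,\dots,\delta_p).$$
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants only.

### 2.2 SGD as a stochastic differential equation

Let $x=X/|X|$, $P=I-xx^T$ and $M=|X|^2$. We study equations (10)–(11) of [NRQ]:
$$
dx=-\Big[\frac{\eta}{M}PAx+\frac{(p-1)\eta^2\sigma^2}{2M^2}x\Big]dt+\frac{\eta\sigma}{M}P\,dB,
\qquad
\frac{dM}{dt}=-2\lambda\eta M+\frac{(p-1)\eta^2\sigma^2}{M}. \tag{1}
$$

### 2.3 Characteristics of SMD in NRQ

The AU is $\Delta=\sqrt{p-1}\,\sigma\eta/M$. It is deterministic and tends to $\Delta_*=\sqrt{2\lambda\eta}$. It determines an *intrinsic time* and a *temperature*:
$$
T=\int_0^t\frac{\Delta_u}{\sigma\sqrt{p-1}}\,du,\qquad
\theta=\frac{\sigma\Delta}{\sqrt{p-1}},\qquad
\theta_*=\frac{\sigma\Delta_*}{\sqrt{p-1}}.
$$
From now on all times are intrinsic. Equation (1) becomes
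$$
dx=-PDx\,du-\tfrac{p-1}{2}\theta_u x\,du+\sqrt{\theta_u}\,P\,dB. \tag{2}
$$

**Lemma 1.** *The temperature is monotone and solves $\theta'=(p-1)(\theta_*^2-\theta^2)$. For $0<u\le T$, it satisfies $u/T\le\theta_u/\theta_T\le T/u$.*

The proof is in Appendix B.1.

## 3 Analytical results on evolution of NRQ

Let $f_T=(e_1^Tx_T)^2$, and define the risk $r_T=1-\mathbb Ef_T$. Put
$$
k(u)=\sum_{i\ge2}e^{-2\delta_iu},\qquad
K_i\phi(t)=\int_0^t\theta_ue^{-2\delta_i(t-u)}\phi(u)\,du,\qquad
K=\sum_{i\ge2}K_i.
$$
Let $v$ solve the scalar linear Volterra equation
$$
v=v^0+Kv,\qquad v^0(t)=\sum_{i\ge2}x_{0,i}^2e^{-2\delta_it}.
$$
For a horizon $T$, define
$$
h=\int_0^T\theta_uk(T-u)\,du,\qquad V=\int_0^T\theta_uv(u)\,du,\qquad
\kappa=\max_{[0,T]}\theta\cdot\int_0^Tk,\qquad \rho=\theta_T\int_0^Tk.
$$
We call $h$ the noise floor and $\kappa$ the noise level. Finally, let $\Xi$ have independent coordinates $\Xi_i\sim\mathcal N(x_{0,i}e^{-\delta_iT},K_iv(T))$ for $1\le i\le p$, and set
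$$
\mathcal J=\mathbb E\big[1-\Xi_1^2/|\Xi|^2\big].
$$
All these quantities are computed from the spectrum, the starting point and the AU.

**Theorem 1.** *There is a universal $\kappa_0>0$ such that the following holds for all $p,A,\eta,\lambda,\sigma$, every deterministic $X_0\ne0$, and every $T>0$.*

*(a) If $\kappa\le\kappa_0$, then*
$$
r_T=\big(1+O(\kappa^{1/60})\big)\,(h+\mathcal J). \tag{3}
$$

*(b) If $\kappa\le\kappa_0$ or $\Delta_0\le2\Delta_*$, then, with $v=v(T)$,*
$$
r_T\asymp\min\Big\{1,\ h+\frac{v}{v+V+f_0}+\sqrt{\frac{v}{v+V}}\;e^{-f_0/(2V)}\Big\}. \tag{4}
$$
*The last two terms are read as zero when $f_0=1$.*

*(c) In all cases,*
$$
\min\{1,\rho\}\ \lesssim\ r_T\ \lesssim\ \rho+\frac{e^{-\delta T/8}}{\sqrt{\theta_TT}}. \tag{5}
$$

The proof is in Appendix C. In (4), the first term describes fluctuations around the optimum, and the second describes the decay of the initial error along typical trajectories. The third accounts for trajectories that remain near the equator. It takes the place of the unknown tail probability in [NRQ].

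*Remark 1.* Some restriction in (b) is necessary. Take $p=2$ and $\delta>0$, and let $\Delta_0\to\infty$ at fixed $T$. Then $h\to\infty$, so the right side of (4) equals $1$. However, $\theta_*\le\theta_T\le\theta_*+1/T$. By (5), $r_T$ is arbitrarily small once $\theta_*/\delta$ is small and $T$ is large.

### 3.1 Equilibrium state of SMD

For $\delta>0$, put
$$
\kappa_*=\theta_*\int_0^\infty k=\frac{\sigma\sqrt{2\lambda\eta}}{2\sqrt{p-1}}\sum_{i\ge2}\frac1{a_i-a_1}.
$$

**Corollary 1** (Equilibrium dynamics).

*(i) If $\kappa_*\le\kappa_0/2$, then $\limsup_{T\to\infty}|r_T/\kappa_*-1|\lesssim\kappa_*^{1/60}$ for every $X_0$.*

*(ii) Suppose $\Delta_0=\Delta_*$, $a_2=\dots=a_p$ and $(p-1)\theta_*\le\delta$. Let $\omega=\delta-(p-1)\theta_*/2$. For $T\ge1/\delta$,*
$$
r_T\asymp
\begin{cases}
\kappa_*+(1-f_0)e^{-2\omega T},& f_0\ge1/2,\\[2pt]
\min\{1,\ \kappa_*+\sqrt{\delta/\theta_*}\;e^{-\omega T}\},& f_0\le\theta_*/(2\delta).
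\end{cases}
$$

The proof is in Appendix D. Part (i) agrees with the classical low-temperature expansion of the Bingham distribution (Kent, 1987): the floor depends on the harmonic mean of the gaps. Part (ii) shows that an equatorial start halves the exponential rate of the risk all the way down to the floor.

### 3.2 Beyond equilibrium of SMD

**Random initialization.** Under Gaussian initialization, $x_0$ is uniform on the sphere conditionally on $M_0$. In the next two statements $M_0$ is fixed, and the risk also averages over a uniform $x_0$.

**Corollary 2.** *Let $\bar v=k+K\bar v$. Under the hypothesis of Theorem 1(b),*
$$r_T\asymp\min\{1,\ h+\sqrt{\bar v(T)}\}.$$

**The depth of "escape".** Corollary 2 of [NRQ] shows, assuming a tail bound, that an increasing AU can make the risk dip below its limiting value and then rise. We can now determine the depth of this dip.

**Corollary 3.** *Suppose $\delta>0$, $\kappa_*\le\kappa_0/2$ and $\Delta_0\le\Delta_*$. Define $T_*$ by $k(T_*)=\kappa_*^2$. Then*
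$$
\inf_{T>0}r_T\asymp\kappa_*\min\Big\{1,\ \frac{\Delta_0}{\Delta_*}+\sigma\sqrt{p-1}\,\Delta_*T_*\Big\}.
$$

Both proofs are in Appendix E. A deep dip occurs exactly when both terms in the sum are small. Enlarging the initial weight norm reduces only the first term, so its benefit saturates.

## 4 Conclusion

The risk of NRQ is described by the AU and one linear Volterra equation. The description is asymptotically exact at low noise, uniformly in all other parameters.

Our results concern the SDE with isotropic noise, as does the theorem they improve. We have not optimized the constants, and the proof gives a very small $\kappa_0$. When both $\kappa>\kappa_0$ and $\Delta_0>2\Delta_*$, the bounds in (5) need not match during the initial transient.

## A Related work

**Normalization.** Li et al. (2022) prove fast mixing near a manifold of minimizers as $\eta\lambda\to0$. Graldi et al. (2026) give last-iterate upper bounds for trajectories that stay in a cap on which the loss is geodesically convex.

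**Eigenvector computation.** Li et al. (2017) describe saddle escape, deterministic motion and final fluctuation for Oja's iteration through separate weak limits. Theorem 1 covers these three phases of NRQ with one nonasymptotic formula. For the noiseless power method, the slower decay of the mean error under a random start goes back to Kuczyński and Woźniakowski (1992) and Del Corso and Manzini (1997).

**Langevin dynamics.** Volterra equations with kernels like $k$ describe spherical spin glasses in infinite dimension (Cugliandolo and Dean, 1995; Ben Arous et al., 2001). For spiked Wigner matrices, Gheissari et al. (2026) study mixing times. Chen et al. (2026) track the overlap of a discrete, softly constrained dynamics from a random start, with high probability and an additive error. They reach the critical temperature in that model, which (3) does not.

**Techniques.** Linear representations of spherical Brownian motion are classical (Price and Williams, 1983). Jain et al. (2016) analyze the random linear operator behind Oja's iteration. Our integration by parts is in the spirit of the Malliavin–Stein method (Nourdin and Peccati, 2009).

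## B Auxiliary results

Fix $T$. By symmetry, assume $\mu=x_{0,1}\ge0$. Write
$$S=\int_0^T\theta_u\,du,\qquad \hat v=\max\{v(T),S^6V\}.$$
The subscript $\perp$ denotes coordinates $2,\dots,p$, and $\|\cdot\|_q$ is the $L^q$ norm.

We repeatedly use comparison for linear Volterra systems with bounded nonnegative kernels: subsolutions lie below the solution, and supersolutions lie above it. This follows by iteration.

### B.1 Proof of Lemma 1

The differential equation follows from (1) and the time change. Its positive solutions are $\theta_*$, $\theta_*\tanh((p-1)\theta_*u+c)$ and $\theta_*\coth((p-1)\theta_*u+c)$, with $c>0$. In each case, either $\theta$ or $1/\theta$ is positive, nondecreasing and concave. This gives both inequalities. ∎

### B.2 The Volterra equation

For $z\ge1$, let $v_z=\sum_{j\ge0}z^jK^jv^0$, so that $v_1=v$.

**Lemma 2.** *Suppose $z\kappa\le1/4$. Then:*

*(i) $\int_0^T\theta v_z\le2V$.*

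*(ii) $v_z(t)\le2e^{-\delta(t-u)}v_z(u)$ for $u\le t\le T$.*

*(iii) If also $z^{28}\kappa\le1/4$, then $Sv_z(T)\le2S^{3/4}\hat v$.*

*Proof.* For $\phi\ge0$, Fubini's theorem gives $\int\theta K\phi\le\kappa\int\theta\phi$. Summing the series proves (i).

Splitting the equation for $v_z$ at time $u$ gives
$$v_z(t)\le e^{-2\delta(t-u)}v_z(u)+z\int_u^t\theta_rk(t-r)v_z(r)\,dr.$$
Since $k(r)e^{\delta r}\le k(r/2)$, the quantity $m=\sup_{t\in[u,T]}e^{\delta(t-u)}v_z(t)$ satisfies $m\le v_z(u)+2z\kappa m$. This proves (ii).

By (i) and (ii), $v_{z^{28}}(T)\le4V/S\le4S^{-7}\hat v$. Hölder's inequality for the series gives $v_z\le v^{27/28}v_{z^{28}}^{1/28}$, which proves (iii). ∎

### B.3 Gaussian estimates

For $V>0$ and a standard normal $g$, define
$$J(w)=\mathbb E\frac{w}{w+(\mu+\sqrt Vg)^2}.$$
This function is concave and nondecreasing, with $J(0)=0$. Moreover, $\mathcal J=\mathbb EJ(|\Xi_\perp|^2)$.

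**Lemma 3.** *(i) We have $J(w)\le2\sqrt{w/V}$ and*
$$J(w)\asymp\frac w{w+V+\mu^2}+\sqrt{\frac w{w+V}}\,e^{-\mu^2/(2V)}.$$

*(ii) Let $\zeta$ have independent Gaussian coordinates, with $\mathbb E|\zeta|^2=w>0$. Then*
$$\operatorname{Var}|\zeta|^2\le4w\max_i\operatorname{Var}\zeta_i,\qquad \mathbb EJ(|\zeta|^2)\asymp J(w).$$
*If a random vector $E$ satisfies $\mathbb E|E|^2\lesssim\varepsilon^{10}w$ with $0<\varepsilon\le1$, then $\mathbb P(|E|>\varepsilon|\zeta|)\lesssim\varepsilon^2$.*

*Proof.* (i) Rescale to $V=1$ and write $w=a^2$. Then $J=\int a^2(a^2+x^2)^{-1}\varphi(x-\mu)\,dx$, where $\varphi$ is the normal density. Bounding $\varphi$ gives $J\le2a$. Jensen's inequality gives $J\ge a^2/(a^2+1+\mu^2)$.

If $a\ge1$, Chebyshev's inequality gives the matching bound $J\le\min\{1,4(a^2+1)/\mu^2\}$. The exponential term is absorbed because $e^{-\mu^2/2}\lesssim1/(1+\mu^2)$.

If $a<1$, integrating over $[0,a]$ gives $J\gtrsim ae^{-\mu^2/2}$. For the upper bound, split the integral into three regions.

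- The region $|x|\le1/(1+\mu)$ contributes $O(ae^{-\mu^2/2})$.
- The region $1/(1+\mu)<|x|\le\mu/2$ contributes $O(a^2(1+\mu)e^{-\mu^2/8})$, which is $O(a^2/(1+\mu^2))$.
- The remaining region contributes $O(a^2/(1+\mu^2))$.

(ii) The variance bound follows coordinatewise. For $\alpha>0$, the Gaussian Laplace transform gives
$$\mathbb Ee^{-\alpha|\zeta|^2}\le\prod_i(1+2\alpha\mathbb E\zeta_i^2)^{-1/2}\le(1+2\alpha w)^{-1/2}.$$
Hence $\mathbb P(|\zeta|\le c\sqrt w)\lesssim c$ for all $c>0$. Together with concavity, this gives $\mathbb EJ(|\zeta|^2)\asymp J(w)$. For the last assertion, take $c=\varepsilon^2$ and apply Markov's inequality to $\{|E|>\varepsilon^3\sqrt w\}$. ∎

### B.4 A linear representation

In the rest of Appendix B, $\kappa$ and $S$ are below a sufficiently small universal constant.

Let $G$ be a $p\times p$ matrix of independent standard Brownian motions, and solve the Itô equation
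$$dY=-DY\,du+\sqrt\theta\,dG\,Y,\qquad Y(0)=x_0.$$
Its fundamental matrix $\Phi(t,u)$ is invertible, so $Y$ never vanishes. Also $dG\,Y=|Y|\,dB$ for a Brownian motion $B$. Itô's formula shows that $Y/|Y|$ solves (2).

Let $Z(t)=\Phi(t,0)e_1$, and define
$$
N=Z_1Y_\perp-Y_1Z_\perp,\qquad
H=\int_0^Te^{-D_\perp(T-u)}\sqrt{\theta_u}\,dG_{\perp1}(u).
$$
The vector $H$ is centered Gaussian, with $\mathbb E|H|^2=h$.

For $x_0\ne e_1$, also define
$$
dU=-D_\perp U\,du+\sqrt\theta\,dG_{\perp\perp}U,\qquad U(0)=x_{0,\perp},
$$
$$
\hat V=\int_0^T\theta|U|^2\,du,\qquad
g=\hat V^{-1/2}\int_0^T\sqrt\theta\,\langle U,dG_{1\perp}\rangle.
$$
Then $\mathbb E|U(t)|^2=v(t)$ and $\mathbb E\hat V=V$. The variable $g$ is standard normal and independent of $G_{\perp\perp}$. We realize $\Xi_1$ as $\mu+\sqrt Vg$.

**Lemma 4.** *For $2\le q\le24$ and $0\le u\le T$:*

*(i) $\|\hat V-V\|_q\lesssim\sqrt S\,V$.*

*(ii) $\|Y_1(T)-\Xi_1\|_q\lesssim\sqrt S(\mu+\sqrt V)$ and $\|Y_\perp(u)-U(u)\|_q\lesssim\mu+\sqrt V$.*

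*(iii) $\|\Phi_{11}(T,u)-1\|_q\lesssim\sqrt S$ and $\mathbb E|Z_\perp(T)-H|^2\lesssim(\kappa+S)h$.*

*(iv) $\|N(T)-U(T)\|_q^2\lesssim S^{3/4}\hat v$.*

*Proof.* Put $z=47$. Suppose a scalar process $R$ has a deterministic initial value, drift $-aR$ and quadratic variation rate $\tau$. For $2\le q\le48$,
$$
\|R(t)\|_q^2\le e^{-2at}R(0)^2+z\int_0^te^{-2a(t-u)}\|\tau_u\|_{q/2}\,du. \tag{6}
$$
This standard inequality follows from Itô's formula for $|e^{at}R(t)|^q$ and Hölder's inequality. All moments below are finite because the equations are linear.

For vectors we use $\|R\|_q^2\le\sum_i\|R_i\|_q^2$. In particular, (6) and comparison give $\|U(t)\|_{48}^2\le v_z(t)$.

(i) The martingale $R(t)=\mathbb E[\hat V\mid\mathcal F_t]$ has the form
$$R(t)=\int_0^t\theta|U|^2\,du+\sum_iw_i(t)U_i(t)^2.$$
Lemma 2(ii), restarted at $t$, gives $0\le w_i\le2S$. The quadratic variation rate of $R$ is therefore
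$$4\theta|U|^2\sum_iw_i^2U_i^2\le8S\theta|U|^2R.$$
Also $\|R(t)\|_q\le\|\hat V\|_q\le\int\theta v_z\le2V$. By (6) and Cauchy–Schwarz, $\|\hat V-V\|_q^2\le32zSV^2$.

(ii) Put $\xi(t)=\mu+\int_0^t\sqrt\theta\langle U,dG_{1\perp}\rangle$, so that $\|\xi(t)\|_q^2\le\mu^2+2zV$. Every coordinate of $Y-(\xi,U)$ has quadratic variation rate $\theta|Y-(0,U)|^2$. The sum $m(t)$ of their squared $L^q$ norms thus satisfies
$$m\le z(K_1+K)\big(2m+2\|\xi\|_q^2\big).$$
Hence $m\lesssim(S+\kappa)(\mu^2+V)$. Applying (6) to the first coordinate alone gives $\|Y_1-\xi\|_q^2\lesssim S(\mu^2+V)$. Finally, $\xi(T)-\Xi_1=(\hat V^{1/2}-V^{1/2})g$ has norm $O(\sqrt{SV})$ by (i) and independence.

(iii) Run the preceding computation from $e_1$ at time $u$, with $U=0$ and $\xi=1$. It gives the first bound, and also $\mathbb E|Z(t)-e_1|^2\lesssim\kappa+S$. By Itô's isometry,
$$\mathbb E|Z_\perp(T)-H|^2=K\big(\mathbb E|Z-e_1|^2\big)(T)\lesssim(\kappa+S)h.$$

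(iv) Let $\Lambda_{ij}=Z_iY_j-Z_jY_i$, so that $N_i=\Lambda_{1i}$. For $i\ne j$,
$$
d\Lambda_{ij}=-(\delta_i+\delta_j)\Lambda_{ij}\,du+\sqrt\theta\sum_l(\Lambda_{lj}\,dG_{il}+\Lambda_{il}\,dG_{jl}).
$$
By (6), $\|\Lambda_{ij}\|_q^2\le m_{ij}$, where
$$
m_{ij}(t)=e^{-2(\delta_i+\delta_j)t}\Lambda_{ij}(0)^2+z\int_0^t\theta_ue^{-2(\delta_i+\delta_j)(t-u)}(\beta_i+\beta_j)(u)\,du,
\qquad \beta_i=\sum_{j\ne i}m_{ij}.
$$
Write $\nu_i=m_{1i}$ and $\nu=\beta_1$, and let $w$ solve $w=2\nu+2zKw$. We claim that
$$\beta_i\le2\nu_i+zSw\qquad(i\ge2). \tag{7}$$

Given the $\nu_i$, the functions $\beta_i=\nu_i+\sum_{j\ge2,\,j\ne i}m_{ij}$ solve a Volterra system. Here $\Lambda_{ij}(0)=0$ for $i,j\ge2$, and $e^{2\delta_it}\nu_i(t)$ is nondecreasing. Substitute the right side of (7) into this system. The terms containing $\beta_i$ total at most $2z\kappa\nu_i+z^2SKw$. Those containing $\beta_j$ total at most $2zS\nu+z^2SKw$. Their sum is $2z\kappa\nu_i+zSw\le\nu_i+zSw$. So the right side of (7) is a supersolution, which proves the claim.

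Since $K_i\nu_i\le S\nu_i$, it follows that
$$z\sum_{i\ge2}K_i\beta_i\le2zS\nu+z^2SKw\le zSw. \tag{8}$$
Thus $\nu\le v^0+zK\nu+zSw$. Using $2\nu\le w$, we get $w\le2v^0+3zKw+2zSw$. For $zS\le1/4$, comparison gives $w\le4v_{6z}$.

The quadratic variation rate of $N_i-U_i$ is $\theta(|N-U|^2+\sum_l\Lambda_{li}^2)$. By (6) and (8), the function $d=\sum_i\|N_i-U_i\|_q^2$ satisfies $d\le zKd+4zSv_{6z}$. Therefore
$$d\le4zS\sum_{j\ge0}(zK)^jv_{6z}\le5zSv_{6z}.$$
Lemma 2(iii) completes the proof. ∎

### B.5 Trajectories near the equator

The next lemma resolves $Y_1$ on scales far below the coupling error of Lemma 4(ii).

**Lemma 5.** *For every nonnegative random variable $Q$ measurable with respect to $G_{\perp\perp}$,*
$$\mathbb E\frac{Q}{Q+Y_1(T)^2}=\big(1+O(S^{1/5})\big)\,\mathbb EJ(Q)+O(S^3).$$

*Proof.* Put $F=Y_1(T)/\sqrt V$ and $y=\mu/\sqrt V$. Let $\psi(x)=Q/(Q+Vx^2)$, with $\psi=0$ if $Q=0$, and let $\Psi(x)=\int_0^x\psi$. We must compare $\mathbb E\psi(F)$ with $\mathbb E\psi(y+g)=\mathbb EJ(Q)$.

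We use two standard facts (Nualart, 2006, Lemma 1.2.1 and Sections 2.2–2.3). First, $Y(T)$ is Malliavin differentiable with all moments, and its derivative with respect to $G_{1j}$ at time $u$ is $\sqrt{\theta_u}\,\Phi(T,u)e_1Y_j(u)$. Second, the expected derivative of a differentiable functional $R$ in a deterministic direction $\phi$ equals $\mathbb E[R\int\langle\phi,dG\rangle]$.

Condition on $G_{\perp\perp}$, and differentiate with respect to $G_{1\perp}$ in the unit direction $\sqrt\theta\,U/\hat V^{1/2}$. We obtain
$$
\mathbb E[\psi(F)F']=\mathbb E[g\Psi(F)],\qquad \mathbb E\psi(y+g)=\mathbb E[g\Psi(y+g)], \tag{9}
$$
where
$$F'=(V\hat V)^{-1/2}\int_0^T\theta_u\Phi_{11}(T,u)\langle U(u),Y_\perp(u)\rangle\,du.$$
By Cauchy–Schwarz,
$$
|F'-1|\le\big|(\hat V/V)^{1/2}-1\big|+V^{-1/2}\Big(\int_0^T\theta_u|\Phi_{11}(T,u)Y_\perp(u)-U(u)|^2du\Big)^{1/2}.
$$
The matrix $\Phi(T,u)$ is independent of $\mathcal F_u$. Lemma 4 therefore gives
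$$\|\Phi_{11}(T,u)Y_\perp(u)-U(u)\|_{24}^2\lesssim\mu^2+V+Sv_{47}(u).$$
Together with Lemmas 2(i) and 4, this yields
$$\|F'-1\|_{24}+\|F-y-g\|_{24}\lesssim\sqrt S(1+y). \tag{10}$$

Put $\gamma=S^{1/4}(1+y)$ and $L=4\sqrt{\log(1/S)}$. Outside an event of probability $O(S^6)$,
$$|F'-1|\le\gamma,\qquad|F-y-g|\le\gamma,\qquad|g|\le L.$$
If $y>2L$, these inequalities imply $F=(1+O(S^{1/4}))(y+g)$, and the lemma follows.

Suppose $y\le2L$, so that $L\gamma\lesssim S^{1/5}$. By (10), Cauchy–Schwarz and $0\le\psi\le1$, the exceptional event contributes $O(S^3)$ to each of the next two estimates:
$$|\mathbb E[\psi(F)(F'-1)]|\le\gamma\,\mathbb E\psi(F)+O(S^3),$$
$$
|\mathbb E[g(\Psi(F)-\Psi(y+g))]|\le L\int_{-\gamma}^{\gamma}\mathbb E\big[\psi(y+g+u);\,|g|\le L\big]\,du+O(S^3).
$$
For $|g|\le L$ and $|u|\le\gamma$, we have $\varphi(g)/\varphi(g+u)\le e^{L\gamma+\gamma^2/2}\lesssim1$. Since $g$ is independent of $Q$, the integral term is $O(L\gamma)\,\mathbb E\psi(y+g)$. Substituting into (9) proves the lemma. ∎

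### B.6 The remaining coordinates

**Lemma 6.** *The vector $\Xi_\perp$ can be realized as a function of $G_{\perp\perp}$ so that*
$$\mathbb E|U(T)-\Xi_\perp|^2\lesssim\big(\kappa+e^{\delta T/32}S^{3/4}\big)\hat v.$$

*Proof.* The process $\tilde B=\int dG_{\perp\perp}U/|U|$ is a Brownian motion. Solve
$$d\zeta=-D_\perp\zeta\,du+\sqrt{\theta v}\,d\tilde B,\qquad\zeta(0)=x_{0,\perp},$$
and take $\Xi_\perp=\zeta(T)$. We have $\mathbb E|\zeta|^2=v$. By Lemma 3(ii),
$$\mathbb E(|\zeta|-\sqrt v)^2\le v^{-1}\operatorname{Var}|\zeta|^2\le4K_2v.$$
Consequently, $m=\mathbb E|U-\zeta|^2$ satisfies
$$m=K\,\mathbb E(|U|-\sqrt v)^2\le2Km+8KK_2v. \tag{11}$$

The kernel of $K_iK_2$ from time $r$ to time $t$ is
$$\theta_re^{-2\delta(t-r)}\int_r^t\theta_ue^{-2(\delta_i-\delta)(t-u)}\,du.$$
If $\delta_i>65\delta/64$, then $\delta_i-\delta\ge\delta_i/65$, so these integrals sum to at most $65\kappa$. For the other indices, $K_iK_2\le\chi K_i$ with $\chi=Se^{\delta T/32}$. Hence $KK_2\le65\kappa K_2+\chi K$ on nonnegative functions.

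For $650\kappa\le1$, the function $650\kappa K_2v+10\chi v_3$ is therefore a supersolution of (11), because $v\le v_3$ and $3Kv_3\le v_3$. Now use $K_2v\le v$ and Lemma 2(iii). ∎

## C Proof of Theorem 1

Suppose first that $\kappa\le\kappa_0$. Define
$$s=\theta_T\min\{T,1/\delta\},$$
with $1/0=\infty$. Keeping only the term $i=2$ in $k$ and using Lemma 1 gives
$$s\lesssim h\le\kappa,\qquad \max_{[0,T]}\theta/\theta_T\le e^2\kappa/s\le1/s.$$

### C.1 Part (a) for short horizons

Assume $\delta T\le8\log(1/s)$. Then $\theta_TT\le8s\log(1/s)$. Integrating $\theta_u\le\theta_T\min\{1/s,T/u\}$ gives
$$S\lesssim s\log^2(1/s).$$
Thus Appendix B applies when $\kappa_0$ is small. With $\varepsilon=\kappa^{1/30}$,
$$
\sqrt S+e^{\delta T/32}S^{3/4}\lesssim\varepsilon^{10},\qquad S^3\lesssim\kappa h. \tag{12}
$$

All processes, and $v$, are now evaluated at $T$. The constructed $\Xi_1$ and $\Xi_\perp$ are independent, and $H$ is independent of the pair.

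Let $\ell(w)=|w|^2/(1+|w|^2)$ and $b=N/Y_1$. The elliptic diffusion (2) has a density, so $Y_1Z_1\ne0$ almost surely. By the definition of $N$,
$$r_T=\mathbb E\,\ell\big((Z_\perp+b)/Z_1\big). \tag{13}$$
If $x_0=e_1$, then $b=0$ and $\mathcal J=0$, and only Step 3 is needed.

**Step 1: the transient.** We show that
$$\mathbb E\ell(b)=(1+O(\varepsilon))\mathcal J+O(S^3). \tag{14}$$
Put $R_\pm=(|U|\pm S^{1/4}\hat v^{1/2})_+$. By Lemma 4(iv) with $q=24$, we have $R_-\le|N|\le R_+$ outside an event of probability $O(S^3)$. Both $R_\pm$ are functions of $G_{\perp\perp}$. By Lemma 5, it suffices to prove (14) with $\mathbb EJ(R^2)$ on the left, for $R=R_\pm$.

Lemma 6 and (12) give
$$\mathbb E(R-|\Xi_\perp|)^2\lesssim\varepsilon^{10}\hat v.$$
If $v<S^6V$, both $\mathbb EJ(R^2)$ and $\mathcal J$ are $O(S^3)$ by Lemma 3(i).

Otherwise $\hat v=v$. By Lemma 3(ii), the event $\mathcal B=\{|R-|\Xi_\perp||>\varepsilon|\Xi_\perp|\}$ has probability $O(\varepsilon^2)$. Off $\mathcal B$, concavity and monotonicity give $J(R^2)=(1+O(\varepsilon))J(|\Xi_\perp|^2)$.

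On $\mathcal B$, use $J(w)\le J(v)(1+w/v)$. Since $\mathbb E|\Xi_\perp|^4\lesssim v^2$,
$$\mathbb E[R^2+|\Xi_\perp|^2;\mathcal B]\lesssim\varepsilon v.$$
This event therefore contributes $O(\varepsilon J(v))=O(\varepsilon\mathcal J)$, which proves (14).

**Step 2: the cross term.** We show that
$$|\mathbb E\langle\nabla\ell(b),H\rangle|\lesssim\sqrt\varepsilon\,(h+\mathcal J). \tag{15}$$
We have $|\nabla\ell|\le2\sqrt\ell$. If $v<S^6V$, Cauchy–Schwarz and Step 1 bound the left side by $O(\sqrt{hS^3})$, which suffices by (12).

Otherwise put $b^\circ=\Xi_\perp/\Xi_1$. Independence gives $\mathbb E\langle\nabla\ell(b^\circ),H\rangle=0$. By Lemmas 4 and 6,
$$\mathbb E|N-\Xi_\perp|^2\lesssim\varepsilon^{10}v,\qquad \mathbb E(Y_1-\Xi_1)^2\lesssim\varepsilon^{10}\,\mathbb E\Xi_1^2.$$
Two applications of Lemma 3(ii) show that $|b-b^\circ|\le4\varepsilon|b^\circ|$ outside an event $\mathcal B'$ of probability $O(\varepsilon^2)$.

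Since $\|\nabla^2\ell(w)\|_{\rm op}\lesssim(1+|w|^2)^{-2}$, off $\mathcal B'$ we have $|\nabla\ell(b)-\nabla\ell(b^\circ)|\lesssim\varepsilon\sqrt{\ell(b^\circ)}$. This part contributes $O(\varepsilon\sqrt{h\mathcal J})$. Using $\mathbb E|H|^4\le3h^2$, the contribution of $\mathcal B'$ is at most a constant times
$$
\mathbb E[|H|^2;\mathcal B']^{1/2}\,\big(\mathbb E\ell(b)+\mathcal J\big)^{1/2}\lesssim\sqrt\varepsilon\,(h+\mathcal J).
$$
This proves (15).

**Step 3: adding the floor.** Since $\|\nabla^2\ell(w)-2I\|_{\rm op}\lesssim\min\{1,|w|\}$, Taylor's theorem gives
$$
\ell(b+H)=\ell(b)+\langle\nabla\ell(b),H\rangle+|H|^2+O\big(|H|^3+|H|^2\sqrt{\ell(b)}\big).
$$
The expected remainder is $O(\sqrt h\,(h+\mathbb E\ell(b)))$. By (12), (14) and (15),
$$\mathbb E\ell(b+H)=(1+O(\sqrt\varepsilon))(h+\mathcal J).$$

The function $\sqrt\ell$ is 1-Lipschitz. By Lemma 4(iii), replacing $H$ with $Z_\perp$ changes the square root of this expectation by $O(\sqrt{(\kappa+S)h})$.

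Finally, $|Z_1-1|\le S^{1/4}$ outside an event of probability $O(S^6)$, and $\ell(cw)$ lies between $\ell(w)$ and $c^2\ell(w)$. Equation (13) now gives (3), since $\sqrt\varepsilon=\kappa^{1/60}$.

### C.2 Part (a) for long horizons

For any $0<W\le T$, Lemma 2(ii) gives
$$v(T)\le2e^{-\delta W/2}v(T-W/2),\qquad V\ge\tfrac12v(T-W/2)\int_{T-W}^{T-W/2}\theta_u\,du.$$
By Lemma 1, $\theta_u\ge\theta_T(u-T+W)/W$, so the last integral is at least $\theta_TW/8$. Lemma 3(i) and Jensen's inequality give, for every starting point,
$$\mathcal J\lesssim\frac{e^{-\delta W/4}}{\sqrt{\theta_TW}}. \tag{16}$$

Suppose $\delta T>8\log(1/s)$, and take $W=8\delta^{-1}\log(1/s)$. Condition on $x_{T-W}$ and restart there. The restarted temperature solves the same differential equation. The new problem has the same $s$ and no larger $\kappa$, so Section C.1 applies to it.

Denote its two terms by $h'$ and $\mathcal J'$. Then
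$$0\le h-h'\le\kappa e^{-2\delta W}\le s^{16},$$
and (16) gives $\mathcal J+\mathcal J'\lesssim s^{3/2}$, uniformly in $x_{T-W}$. Since $s\lesssim h\le\kappa$, averaging over $x_{T-W}$ proves (3).

We decrease $\kappa_0$, if necessary, so that the relative error in (3) is at most $1/2$.

### C.3 Parts (c) and (b)

Now let $\kappa$ be arbitrary. On $[T/2,T]$, Lemma 1 gives $\theta_T/2\le\theta_u\le2\theta_T$. Also $\int_0^{T/2}k\ge\frac12\int_0^Tk$. In particular, $h\ge\rho/4$.

Choose the largest $W\le T/2$ with $2\theta_T\int_0^Wk\le\kappa_0$. Part (a), restarted at $T-W$, gives
$$r_T\ge\frac{\theta_T}4\int_0^Wk\ge\frac18\min\{\kappa_0,\rho\}.$$
The upper bound in (5) is trivial if $\rho>\kappa_0/2$. Otherwise $W=T/2$, and it follows from part (a), $h'\le2\rho$ and (16) for the restarted problem. This proves (c).

If $\kappa\le\kappa_0$, part (b) follows from (a) and Lemma 3. If $\kappa>\kappa_0$ and $\Delta_0\le2\Delta_*$, monotonicity gives $\max_{[0,T]}\theta\le2\theta_T$. Hence $\rho\ge\kappa_0/2$. Both $r_T$ and $h$ are then bounded below by universal constants, so both sides of (4) are of order one. ∎

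## D Proof of Corollary 1

(i) Restart at a time after which $\theta\le2\theta_*$. Theorem 1(a) then applies at every horizon, with $\kappa\le2\kappa_*$. By dominated convergence, $h\to\kappa_*$. By (16), $\mathcal J\to0$ uniformly in the starting point.

(ii) Here $v(T)=(1-f_0)e^{-2\omega T}$, with $\delta/2\le\omega\le\delta$. For $T\ge1/\delta$, we have $h\asymp\kappa_*$ and $V\asymp(1-f_0)\theta_*/\delta$.

If $f_0\ge1/2$, the second term of (4) is of order $v$, and the third is at most $e^{-1/(4V)}\lesssim V\lesssim\kappa_*$. If $f_0\le\theta_*/(2\delta)$, then $f_0/V\lesssim1$, and the last two terms together are of order $\min\{1,\sqrt{v/V}\}$. ∎

## E Proofs beyond equilibrium

### E.1 Proof of Corollary 2

If $\kappa>\kappa_0$, both sides are of order one by Section C.3. Suppose $\kappa\le\kappa_0$. By Theorem 1(a), it suffices to average $\mathcal J$.

The definition of $\mathcal J$ is invariant under rescaling $x_0$, so we may take $x_0\sim\mathcal N(0,I)$. Conditionally on $x_{0,\perp}$, the coordinate $\Xi_1$ is then $\mathcal N(0,1+V)$ and independent of $\Xi_\perp$. Lemma 3 gives
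$$\mathbb E\mathcal J\asymp\mathbb E\sqrt{\frac{v}{v+1+V}}.$$
The variable $v=v(T)$ is a nonnegative combination of the $x_{0,i}^2$. It has mean $\bar v=\bar v(T)$ and second moment at most $3\bar v^2$. As in Lemma 2(i), $\mathbb EV\le2\int_0^T\theta k\le2\kappa$.

Jensen's inequality gives $\mathbb E\mathcal J\lesssim\min\{1,\sqrt{\bar v}\}$. By the Paley–Zygmund and Markov inequalities, the event $\{v\ge\bar v/2,\ V\le1\}$ has probability at least $1/12-2\kappa$. This gives the matching lower bound. ∎

### E.2 Proof of Corollary 3

The temperature is nondecreasing, so $\rho/4\le h\le\rho$. For $T\ge1/\delta$, the explicit solution in Appendix B.1 gives
$$h\asymp\kappa_*\frac{\theta_T}{\theta_*}\asymp\kappa_*\min\Big\{1,\ \frac{\Delta_0}{\Delta_*}+(p-1)\theta_*T\Big\}. \tag{17}$$
Note that $(p-1)\theta_*=\sigma\sqrt{p-1}\,\Delta_*$ and $T_*\ge\delta^{-1}\log(1/\kappa_*)\ge1/\delta$.

For $T\le T_*$, Corollary 2 and $\bar v\ge k$ give $r_T\gtrsim\kappa_*$. For $T\ge T_*$, the required lower bound follows from (17).

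For the upper bound, we use
$$\int_0^te^{-2\delta_iu-\delta_j(t-u)}\,du\le\frac{2e^{-\min(\delta_i,\delta_j)t}}{\max(\delta_i,\delta_j)}.$$
Indeed, after the exponential on the right is factored out, the integrand decays from one endpoint at rate at least $\max(\delta_i,\delta_j)/2$.

Summing over $i,j\ge2$ gives $K[k(\cdot/2)]\le8\kappa_*k(\cdot/2)$. Since $16\kappa_*\le1$, comparison yields $\bar v(t)\le2k(t/2)$. Therefore
$$\bar v(4T_*)\le2k(2T_*)\le2k(T_*)^2=2\kappa_*^4.$$
Since $\kappa_*\le\min\{1,(p-1)\theta_*T_*\}$, Corollary 2 and (17) at $T=4T_*$ give the upper bound. ∎
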